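# LOWER BOUNDS FOR BENDERS DECOMPOSITION WITH PERTURBATION CUTS. THE WORST CASE THROUGH CONVEX LAYERS

Claude

*Autonomous unpublished manuscript*

**Abstract** – The perturbation cuts of Cerisola and Ramos let the master problem shrink the region over which a mixed integer subproblem is convexified. This document determines how far that idea can be taken. We consider bounded problems, and all methods that exchange linear inequalities, in both directions, on the given coupling variables and the recourse cost. Suppose that $n$ integer coupling variables range over the set $S$ of integer points of a polytope. Then $2|S|$ cuts always suffice in two stages, and one pair of stages of size polynomial in $n$ needs $|S|/(2^n\operatorname{poly}(n))-1$. For fixed $n$, the worst case number of rounds has order $\max_k\nu_k^{2/(k+1)}$, where $\nu_k$ is the largest number of points of $S$ in a $k$-dimensional affine subspace. The proof extends the known count of the convex layers of a cubic grid to every such $S$. With continuous coupling variables, $O(1/\varepsilon)$ cuts give accuracy $\varepsilon$ on any fixed two-stage problem, and an example with one coupling variable needs $\Omega(1/\varepsilon)$ rounds. With three stages the gap may never close.

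**Keywords:** Benders decomposition, lagrangean relaxation, perturbation cuts, lower bounds, convex layers, mixed integer linear problem.

## 1. INTRODUCTION

Benders decomposition [5] approximates a recourse function from below by linear cuts. When the subproblem has integer variables, lagrangean relaxation gives cuts for the convex envelope of that function. These cuts are tight at binary points [19]. In general their strength depends on the region over which the envelope is taken [10]. The remaining gap can be attacked with nonlinear cuts [8,18], or by feeding earlier cuts back into the subproblem [13].

Cerisola and Ramos [6] keep the cuts linear and let information travel both ways. Their master problem sends *perturbation cuts*, which restrict the region of convexification, and they state that the resulting algorithm is finite and exact. Section 2.2 shows that this statement needs correction. The natural repair is to let perturbation cuts also discard points that cannot improve on a given objective value, as in domain reduction [14]. The question is then what the best algorithm of this kind can achieve.

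We answer it for arbitrary choices of cuts. The iteration lower bounds of Zhang and Sun [18] concern cuts that are valid on the whole state space. Here, the cuts of each stage enlarge the family of cuts available to the other. Such an exchange resembles a linear decision list, but the rectangle argument used against those lists [7,16] yields at most the square root of the number of points. For a fixed number of integer coupling variables, we prove that the worst case requires a constant fraction of complete enumeration.

The number of rounds turns out to be governed by convex layers. The grid $\{1,\dots,N\}^n$ has $\Theta(N^{2n/(n+1)})$ layers. Har-Peled and Lidický [12] proved this in the plane. In higher dimension the lower bound is due to Ambrus, Hsu, Peng and Yan [1], and the upper bound is a recent theorem of Yan [17]. We obtain the order for the integer points of every polytope, however thin, using a different argument for the upper bound.

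Section 2 defines the class of methods. Sections 3 and 4 treat integer coupling variables, and Section 5 gives a small example. Continuous coupling variables and nested decomposition are considered last.

## 2. PERTURBATION CUTS AND CERTIFICATES

Consider a problem with coupling variables $x\in\mathbb R^n$,

$$(P)\qquad z^*=\min_x\ \varphi(x)+\theta(x),\tag{2.1}$$

$$\varphi(x)=\min\{cx+c'x':(x,x')\in X\},\qquad \theta(x)=\min\{dy:(x,y)\in Y\}.$$

The sets $X$ and $Y$ are nonempty, bounded and mixed integer linear, and an empty minimum is $+\infty$. Both sets include a constraint $x\in D$, with $D$ a polytope, and any integrality conditions on $x$. Giving these constraints to the subproblem only makes more cuts valid.

### 2.1. Certificates

Let $t$ be the master variable that estimates the recourse cost. For a level $z$ define

$$A_z=\{(x,t):\varphi(x)+t\le z\},\qquad B=\{(x,t):t\ge\theta(x)\}.\tag{2.2}$$

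Then $z<z^*$ if and only if $A_z\cap B=\emptyset$.

**Definition.** Let $H_1,\dots,H_L$ be the solution sets of linear inequalities in $(x,t)$, strict or not. Put $K_0=\mathbb R^{n+1}$ and $K_j=K_{j-1}\cap H_j$. The sequence is a *certificate of level $z$* if $A_z\cap K_L=\emptyset$ and each $H_j$ is labelled in one of two ways:

- as a *master cut*, which requires $A_z\cap K_{j-1}\subset H_j$;
- as a *subproblem cut*, which requires $B\cap K_{j-1}\subset H_j$.

A *round* is a maximal block of consecutive cuts with the same label. A certificate is *plain* if its master cuts involve only $x$ and its subproblem cuts have the form $t\ge\alpha+\pi x$.

No cut removes a point of $A_z\cap B$, so a certificate proves $z<z^*$. All cuts of a round are valid for the set, $A_z\cap K$ or $B\cap K$, that the sender had at the start of the round.

The perturbation cuts of [6] are master cuts, and the optimality and feasibility cuts are subproblem cuts. Cuts that exploit an incumbent solution are master cuts at every level $z<z^*$. Hence a run that raises the lower bound above $z$ yields a certificate of level $z$, however its cuts were computed. The definition excludes nonlinear cuts and the creation of new coupling variables.

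Our lower bounds hold for all certificates. Our upper bounds use plain ones.

### 2.2. The need for an objective cutoff

The perturbation cuts of [6] do not use the level $z$. This is enough when $\varphi$ is affine on a polytope, as in the example of that paper, because an affine term commutes with taking the convex envelope.

It is not enough in general, even for a linear master problem. On $[-1,1]$ take $\varphi(x)=|x|$ and

$$\theta(x)=\min\{-2y_1-2y_2:\ y_1-y_2=x,\ 0\le y_1\le\delta,\ 0\le y_2\le1-\delta,\ \delta\in\{0,1\}\}=-2|x|.$$

The envelope of $\theta$ over the exact first stage region is the constant $-2$. The algorithm of [6] therefore stops at $x=0$ with value $-2$. The true cost of that point is $0$, and the optimum is $-1$.

## 3. INTEGER COUPLING VARIABLES

In this section all coupling variables are integer, and $S=D\cap\mathbb Z^n$. A *convex integer set* is the intersection of $\mathbb Z^n$ with a convex set.

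For a finite set $U$, let $\operatorname{peel}(U)$ be $U$ without the vertices of its convex hull. The *layer number* $\tau(U)$ is the least $k$ with $\operatorname{peel}^k(U)=\emptyset$. A point survives peeling exactly when it is a convex combination of other points. Consequently

$$U\subset U'\ \Longrightarrow\ \operatorname{peel}(U)\subset\operatorname{peel}(U')\ \text{ and }\ \tau(U)\le\tau(U').\tag{3.1}$$

### 3.1. Outline of an algorithm

Fix $z<z^*$, set $U=S$, and repeat the following steps until $U$ is empty.

**Step 1.** For each vertex $v$ of $\operatorname{conv}U$, choose an affine function $\ell_v$ with $\ell_v(v)=0$ and $\ell_v\le-1$ on $U\setminus\{v\}$.

**Step 2.** For each such $v$ with $\varphi(v)<\infty$, choose a real $t_v$ with $z-\varphi(v)<t_v\le\theta(v)$. The subproblem sends $t\ge t_v+M_v\ell_v(x)$, where $M_v=\max\{0,t_v-\min\theta\}$.

**Step 3.** The master sends $\ell_v(x)\le-1$ for each vertex $v$. Replace $U$ by $\operatorname{peel}(U)$.

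**Proposition 1.** *With integer coupling variables, every level $z<z^*$ has a plain certificate with at most $2|S|$ cuts and $2\tau(S)$ rounds.*

*Proof.* By induction, at Step 1 every point of the current region $K$ with $x\in S$ has $x\in U$. The cuts of Step 2 underestimate $\theta$ on $U$, so they are valid. After them, no point of $A_z\cap K$ has $x$ equal to a vertex, so the cuts of Step 3 are valid. Each point of $S$ is treated once. ∎

This algorithm enumerates $S$. We now show that in the worst case little can be saved.

### 3.2. A problem on which every cut is shallow

Call $\chi:\mathbb Z^n\to\{0,1\}$ a *$\kappa$-colouring* if every convex integer set on which $\chi$ is constant has at most $\kappa$ points. Let $p$ be the least prime with $2^p\ge p^{4n}$. Then $p\ge17$, and $p=O(n\log 2n)$ by Bertrand's postulate.

The next proof combines the congruence argument for collinear lattice points [15] with a union bound familiar from random Cayley graphs [11].

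**Lemma 1.** *There is a $2^np^3$-colouring that is computed from the binary digits of $x\bmod p$ by a Boolean circuit of size polynomial in $n$.*

*Proof.* Regard the $h=n\lceil\log_2p\rceil$ digits of $x\bmod p$ as an element of the field of order $2^h$. Choose a uniformly random polynomial of degree less than $p^2$ over this field, and let $\chi(x)$ be the first bit of its value. Horner's rule gives a circuit of polynomial size. By interpolation, the colours of up to $p^2$ distinct residues are independent and uniform.

Consider two events in $\mathbb Z_p^n$.

(i) Some line $\{a+jv:j\in\mathbb Z_p\}$ with $v\ne0$ has one colour. The probability is at most $p^{2n}2^{1-p}\le2^{1-p/2}$.

(ii) For some $a,y_1,\dots,y_p$, the points $a+y_i+y_j$ with $i<j$ are distinct and have one colour. The probability is at most
$$p^{n(p+1)}\,2^{1-p(p-1)/2}\le2^{1-p(p-3)/4}.$$

Both bounds are below $1/2$, so we may fix $\chi$ for which neither event occurs. Let $U$ be a convex integer set of one colour.

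Suppose that two points $x,\tilde x\in U$ are congruent modulo $p$. Write $\tilde x-x=gpv$, with $g\ge1$ an integer and $v$ primitive, that is, with coprime entries. Then $x,x+v,\dots,x+(p-1)v$ lie in $U$, and $v\not\equiv0\pmod p$. This is event (i). So the points of $U$ are distinct modulo $p$.

Now suppose that $|U|\ge2^np^3$. Then $p^3$ points of $U$ are congruent modulo 2. Write them as $a+2y$ with a common $a$. The vectors $y$ are distinct modulo $p$.

Choose $y_1,\dots,y_p$ among them successively, with $y_{k+1}$ not congruent to any $y_i+y_j-y_l$ with $i,j,l\le k$. This is possible because at most $k^3<p^3$ residues are excluded. The sums $y_i+y_j$ with $i<j$ are then distinct modulo $p$. Each $a+y_i+y_j$ is an integer midpoint of two points of $U$, so it belongs to $U$. This is event (ii), a contradiction. ∎

This colouring has a mixed integer formulation of polynomial size. Write

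$$x_i=pq_i+\sum_l2^ls_{il},\qquad\sum_l2^ls_{il}\le p-1,\qquad q_i\in\mathbb Z,\quad s_{il}\in\{0,1\},\tag{3.2}$$

and add one binary variable $g$ for each gate. A NOT gate with input $a$ is $g=1-a$. An AND gate with inputs $a,b$ is $g\le a$, $g\le b$, $g\ge a+b-1$.

Give each stage its own copy of these variables and constraints, together with $x\in D\cap\mathbb Z^n$. Choose the costs so that

$$\varphi(x)=1-\chi(x),\qquad\theta(x)=\chi(x),\qquad x\in S.\tag{3.3}$$

The subproblem is feasible for every $x\in S$. The optimum is $z^*=1$, and the lower bound $0$ is trivial. Apart from the constraint $x\in D$, the formulation depends only on $n$.

### 3.3. Lower bound proof

**Proposition 2.** *Let $\chi$ be a $\kappa$-colouring and $0\le z<1$. Every certificate of level $z$ for (3.3) has at least $|S|/\kappa-1$ cuts and at least $\tau(S)/\kappa-1$ rounds.*

*Proof.* For $x\in S$, the point $(x,0)$ belongs to $A_z$ if $\chi(x)=1$, and to $B$ if $\chi(x)=0$. Put

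$$S_j=\{x\in S:(x,0)\in K_j\}.$$

If $H_j$ is a master cut, all points of $S_{j-1}\setminus S_j$ have colour 0. If it is a subproblem cut, they all have colour 1. All points of $S_L$ have colour 0, because $A_z\cap K_L=\emptyset$.

These $L+1$ sets partition $S$. They are convex integer sets, since the complement of a halfspace is convex. Hence $|S|\le(L+1)\kappa$.

Next consider a round $H_{a+1},\dots,H_b$. Each of its cuts is valid at the start of the round. Thus, for $a<j\le b$,

$$W_j=\{x\in S_a:(x,0)\notin H_j\}$$

is a convex integer set of one colour, and $|W_j|\le\kappa$.

If a subset of $S_a$ meets $W_j$, then a vertex of its convex hull lies in $W_j$, because $H_j$ is convex. So $\kappa$ peeling steps applied to $S_a$ remove all of $W_j$. This holds for every $j$ in the round, and therefore

$$\operatorname{peel}^{\kappa}(S_a)\subset S_b.\tag{3.4}$$

If there are $m$ rounds, (3.1) and (3.4) give $\operatorname{peel}^{m\kappa}(S)\subset S_L$. Since $|S_L|\le\kappa$, we obtain $\tau(S)\le(m+1)\kappa$. ∎

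**Remark 1.** If each coupling variable takes $N$ values, Lemma 1 gives a lower bound of $(N/2)^n/p^3-1$ cuts. This is exponential in $n$ for every $N\ge3$. It says nothing for binary variables.

**Remark 2.** The difficulty is caused by the decomposition. Mark the variables of the second copy with primes. In the undecomposed problem, (3.2) gives $|q_i-q_i'|\le(p-1)/p$, so rounding yields $q_i=q_i'$. The same rounding equates the digits, from the highest to the lowest. For an AND gate whose inputs have been equated, $2g\le a+b\le2g'+1$ rounds to $g\le g'$, and symmetrically $g'\le g$. Thus polynomially many Chvátal–Gomory cuts, independent of $D$, prove $z^*=1$.

## 4. THE NUMBER OF CONVEX LAYERS

By Propositions 1 and 2, the worst case number of rounds has order $\tau(S)$ when $n$ is fixed. To evaluate it, let $\nu_k(S)$ be the largest number of points of $S$ in a $k$-dimensional affine subspace, and define

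$$\rho(S)=\max_{1\le k\le n}\nu_k(S)^{2/(k+1)}.\tag{4.1}$$

**Proposition 3.** *There are constants $c_n,C_n>0$, depending only on $n$, such that every finite nonempty convex integer set $S\subset\mathbb Z^n$ satisfies*

$$c_n\,\rho(S)\le\tau(S)\le C_n\,\rho(S).$$

We use three classical theorems.

- *John* (see [4]). For every convex body $C\subset\mathbb R^n$ there are a point $c$ and an ellipsoid $E$ centred at the origin with $c+2E\subset C\subset c+2nE$.
- *Flatness* (see [4]). If a convex body contains no integer point, some nonzero linear function with integer coefficients varies on it by at most a constant $\omega_n$.
- *Andrews* [2]. For $n\ge2$, a full dimensional polytope $Q$ with integer vertices has at most $a_n\operatorname{vol}(Q)^{(n-1)/(n+1)}$ vertices.

We also use a standard count. If a lattice $\Lambda$ spans a $k$-dimensional subspace $W$ and $E$ is an ellipsoid centred at the origin, then

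$$\operatorname{vol}_k(E\cap W)\le2^k\,|E\cap\Lambda|\,\det\Lambda.\tag{4.2}$$

Indeed, by averaging, some translate of $\frac12(E\cap W)$ contains at least $2^{-k}\operatorname{vol}_k(E\cap W)/\det\Lambda$ points of $\Lambda$. Subtracting one of them from each gives points of $E\cap\Lambda$.

### 4.1. Flat and round sets

Put $w_n=2n\omega_n+1$.

**Lemma 2.** *A finite nonempty convex integer set $S$ has at least one of the following properties.*

- *It is flat: it lies on at most $w_n$ parallel lattice hyperplanes.*
- *It is round: after an integer translation, $E\subset\operatorname{conv}S\subset(2n+1)E$ for an ellipsoid $E$ centred at the origin.*

*Proof.* If $\operatorname{conv}S$ is not full dimensional, $S$ is flat. Otherwise apply John's theorem to it. If $c+E$ contains an integer point $a$, then $a+E\subset\operatorname{conv}S\subset a+(2n+1)E$. If it contains none, a nonzero integer linear function varies by at most $\omega_n$ on $c+E$, and hence by at most $2n\omega_n$ on $S$. ∎

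For a round set, let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ be the norm and inner product with unit ball $E$. Write $\rho=\rho(S)\ge1$. Let $V$ be the set of primitive integer vectors with $\|v\|^2\le1/\rho$.

**Lemma 3.** *If $S$ is round, then $\displaystyle\sum_{v\in V}\frac1{\rho\|v\|}\le6(n+2)^n$.*

*Proof.* For $j\ge0$ let $r_j=2^{-j}\rho^{-1/2}$ and $V_j=\{v\in V:r_j/2<\|v\|\le r_j\}$. Suppose that $V_j\neq\emptyset$. Let $W$ be the span of the integer vectors of norm at most $r_j$, let $k=k_j$ be its dimension, and let $\Lambda=W\cap\mathbb Z^n$.

Rounding coordinates in a basis of $W$ formed by such vectors shows that every point of $W$ is within $kr_j/2$ of $\Lambda$. So the Voronoi cells of $\Lambda$ at the points of $V_j$ lie in the ball of radius $(k+2)r_j/2$ in $W$. Each cell has volume $\det\Lambda$. Using (4.2), and then $E\cap\Lambda\subset S\cap W$, we get

$$|V_j|\le(k+2)^kr_j^k\,|E\cap\Lambda|\le(n+2)^nr_j^k\,\rho^{(k+1)/2}.$$

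The contribution of $V_j$ to the sum is therefore at most

$$\frac{2|V_j|}{\rho r_j}\le2(n+2)^n\,2^{-j(k_j-1)}.$$

The indices with $k_j\ge2$ contribute at most $4(n+2)^n$ in total. A line through the origin contains at most one pair $\pm v$ of primitive vectors, so at most one nonempty $V_j$ has $k_j=1$. It contributes at most $2(n+2)^n$. ∎

### 4.2. Proof of the upper bound

We use induction on $n$. For $n=1$ we have $\tau(S)=\lceil|S|/2\rceil$ and $\rho(S)=|S|$.

*Case 1. $S$ is flat.* Let $S^1,S^2,\dots$ be its nonempty slices, in order. The first lies in a supporting hyperplane, so peeling $S$ acts on it exactly as peeling $S^1$ alone. After $\tau(S^1)$ steps only points of the other slices remain. Repeating this argument and using (3.1), we get $\tau(S)\le\sum_i\tau(S^i)$.

An affine lattice isomorphism identifies each slice with a convex integer set in $\mathbb Z^{n-1}$, and $\rho(S^i)\le\rho(S)$. Hence $\tau(S)\le w_nC_{n-1}\rho(S)$.

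*Case 2. $S$ is round.* Dillon and Varadarajan [9] bound layer numbers with the potential $\|x\|^2$. We correct that potential along short lattice directions, using the choice of signs from Bang's solution of the plank problem [3]. Put $u_v=v/(\rho\|v\|^2)$ and

$$\Phi(x)=\max_{\sigma\in\{-1,1\}^V}\Big\|x+\sum_{v\in V}\sigma_vu_v\Big\|^2.\tag{4.3}$$

By Lemma 3, $0\le\Phi\le\Gamma_n$ on $S$, where $\Gamma_n=(2n+1+6(n+2)^n)^2$.

Let $U\subset S$ and $x\in\operatorname{peel}(U)$. Let $w=x+\sum_v\sigma_vu_v$ attain the maximum in (4.3). Changing one sign cannot increase the norm, so $\sigma_v\langle w,u_v\rangle\ge\|u_v\|^2$. This gives

$$|\langle w,v\rangle|\ge1/\rho\qquad\text{for all }v\in V.\tag{4.4}$$

Since $x$ is a convex combination of other points of $U$, some $y\in U\setminus\{x\}$ has $\langle w,y-x\rangle\ge0$. Write $y-x=gv$, with $v$ primitive and $g\ge1$. Using the same signs at $y$,

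$$\Phi(y)\ge\|w+gv\|^2\ge\Phi(x)+2\langle w,v\rangle+\|v\|^2.$$

If $v\in V$, then $\langle w,v\rangle\ge1/\rho$ by (4.4). If $v\notin V$, then $\|v\|^2>1/\rho$. In both cases $\Phi(y)\ge\Phi(x)+1/\rho$.

Each peeling step that leaves a nonempty set thus lowers the maximum of $\Phi$ by at least $1/\rho$. Hence $\tau(S)\le1+\Gamma_n\rho\le(1+\Gamma_n)\rho$. ∎

### 4.3. Proof of the lower bound

We first prove by induction that

$$\tau(S)\ge c_n|S|^{2/(n+1)},\tag{4.5}$$

with constants $1/2=c_1\ge c_2\ge\cdots$, all positive.

*Case 1. $S$ is flat.* Some slice has at least $|S|/w_n$ points. By (3.1), $\tau(S)\ge c_{n-1}(|S|/w_n)^{2/n}$, which gives (4.5).

*Case 2. $S$ is round.* We use Andrews' theorem as in [1]. By (4.2), $\operatorname{vol}(\operatorname{conv}S)\le(4n+2)^n|S|$. So every full dimensional hull of a subset of $S$ has $O(|S|^{(n-1)/(n+1)})$ vertices, with a constant depending only on $n$.

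The same bound holds for hulls of lower dimension. Indeed, one can add points of $S$ outside the affine hull, one at a time, without losing any vertex. Every layer therefore has $O(|S|^{(n-1)/(n+1)})$ points, and (4.5) follows.

Finally, take a section of $S$ that attains $\nu_k(S)$. It is a single point, or a convex integer set in the lattice of its affine hull, which has dimension at most $k$. Then (3.1) and (4.5) give $\tau(S)\ge c_n\nu_k(S)^{2/(k+1)}$. This completes the proof of Proposition 3. ∎

### 4.4. Consequence for the decomposition

Lemma 1 and Propositions 1 to 3 give the main result.

**Corollary.** *Let the $n$ coupling variables be integer, let $D$ be any polytope with $S=D\cap\mathbb Z^n\ne\emptyset$, and put $\kappa=2^np^3$.*

1. *Every problem (2.1) has, at every level $z<z^*$, a plain certificate with at most $2|S|$ cuts and $2C_n\rho(S)$ rounds.*
2. *For the problem of Section 3.2, every certificate of level $z\in[0,1)$ has at least $|S|/\kappa-1$ cuts and $c_n\rho(S)/\kappa-1$ rounds.*

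For a box whose variables take $N_1\ge\dots\ge N_n$ values we have $\nu_k=N_1\cdots N_k$, because a $k$-dimensional affine subspace projects injectively onto some $k$ coordinates. For fixed $n$, the worst case number of rounds then has order

$$\max\{N_1,\ (N_1N_2)^{2/3},\ (N_1N_2N_3)^{1/2},\ \dots,\ (N_1\cdots N_n)^{2/(n+1)}\}.$$

**Remark 3.** Since $D$ is arbitrary, the corollary also limits branching on the coupling variables. Suppose that the $b$ leaves of a branching tree are polytopes covering $S$, and that each is closed by a certificate. Cuts inherited from ancestors remain valid at a leaf and count in its certificate. Some leaf contains at least $|S|/b$ points, so for the problem of Section 3.2 it needs at least $c_n(|S|/b)^{2/(n+1)}/\kappa-1$ rounds. Dividing a cube into $b$ equal cubes attains this order.

## 5. EXAMPLE

Lemma 1 is an existence proof, but for two coupling variables an explicit problem is available. Let $x\in\{1,\dots,N\}^2$, and give each stage its own copy of

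$$\begin{aligned}
&x_1=5q_1+s_1, && 1-b_1\le s_1\le4-4b_1,\\
&x_2=5q_2+s_2, && 2-2b_2\le s_2\le4-3b_2,\\
&b_1+b_2=2b_3+\beta, && q_i,s_i\in\mathbb Z,\quad b_1,b_2,b_3,\beta\in\{0,1\}.
\end{aligned}$$

The first stage pays $1-\beta$ and the second pays $\beta$. Here $b_1=1$ exactly when $x_1\equiv0$, and $b_2=1$ exactly when $x_2\equiv0$ or $1$, modulo 5. Thus $\beta=\chi(x)$ is the parity of $b_1+b_2$.

Consider the five points of a line in $\mathbb Z_5^2$. The number of them with colour 1 is:

- one or four, if only $x_1$ varies;
- two or three, if only $x_2$ varies;
- one or three, if both vary.

So no line has one colour. As in Lemma 1, the points of a convex integer set of one colour are distinct modulo 5, and $\chi$ is a 25-colouring.

Each stage has only eight variables of its own. Nevertheless, raising the lower bound above $0$ takes at least $N^2/25-1$ cuts and $\Omega(N^{4/3})$ rounds. By Remark 2's rounding argument, the two copies of $q_i$ and $s_i$ are equated at once in the undecomposed problem.

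## 6. CONTINUOUS COUPLING VARIABLES

Now let the coupling variables be of any type, and assume that $z^*$ is finite.

### 6.1. Convergence proof

**Proposition 4.** *For each such problem (2.1) there is a constant $C$ such that, for all $0<\varepsilon\le1$, the level $z^*-\varepsilon$ has a plain certificate with at most $C/\varepsilon$ cuts.*

*Proof.* Since $X$ and $Y$ are bounded, we can write $\varphi=\min_i\varphi_i$ and $\theta=\min_j\theta_j$ with finitely many terms. Here $\varphi_i$ and $\theta_j$ are affine on nonempty polytopes $P_i$ and $Q_j$, and are $+\infty$ elsewhere.

For each pair $(i,j)$ there is a multiplier $\lambda$ with

$$\varphi_i(x)+\theta_j(\tilde x)+\lambda(x-\tilde x)\ge z^*\qquad\text{for all }x\in P_i,\ \tilde x\in Q_j.$$

If the two polytopes meet, this is linear programming duality. Otherwise, take a large multiple of a strictly separating vector. The affine function $g_{ij}(x)=\lambda x+\min_{\tilde x\in Q_j}(\theta_j(\tilde x)-\lambda\tilde x)$ then satisfies $z^*-\varphi_i\le g_{ij}\le\theta_j$.

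Put $G_j=\max_ig_{ij}$. We write $\min_jG_j$ as a difference of convex functions in the usual way, with $G=\sum_jG_j$ and $F=\max_j\sum_{l\ne j}G_l$. Both $F$ and $G$ are maxima of finitely many affine functions, independent of $\varepsilon$, and

$$z^*-\varphi\ \le\ G-F\ \le\ \theta.\tag{6.1}$$

Suppose that the current cuts imply $F(x)\le\gamma$ for $x\in D$. This holds initially with $\gamma=\max_DF$. By (6.1), the subproblem may send the linear pieces of $t\ge G(x)-\gamma$. Every remaining point of $A_{z^*-\varepsilon}$ then satisfies

$$G(x)-\gamma\le t\le z^*-\varepsilon-\varphi(x)\le G(x)-F(x)-\varepsilon.$$

So the master may send the linear pieces of $F(x)\le\gamma-\varepsilon$. After $\lfloor(\max_DF-\min_DF)/\varepsilon\rfloor+1$ repetitions, no point of $D$ remains. ∎

**Remark 4.** The same number of rounds is reached without knowing $F$ and $G$. Let $\theta_R$ be the convex envelope of $\theta$ over $R$. Start from $R^0=D$ and set

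$$R^{k+1}=\operatorname{conv}\{x\in R^k:\varphi(x)+\theta_{R^k}(x)\le z\}.$$

If $F\le\gamma$ on $R^k$, then $\theta_{R^k}\ge G-\gamma$. For $z=z^*-\varepsilon$, the calculation above gives $F\le\gamma-\varepsilon$ on $R^{k+1}$.

### 6.2. Lower bound proof

Let $f:[-1,4]\to\mathbb R$ be the piecewise linear function through

$$(-1,0),\quad(0,0),\quad(1,1),\quad(2,-2),\quad(4,-4).$$

Take $\varphi=-f$ and $\theta=f$, each modelled with one binary variable for each piece. Then $z^*=0$.

**Proposition 5.** *For this problem and every $\varepsilon>0$, a certificate of level $-\varepsilon$ has more than $\frac1{8\varepsilon}-\frac12$ master rounds.*

*Proof.* Let $T$ be the triangle with vertices $(-1,0)$, $(1,1)$ and $(4,-4)$, and let $e=(0,1)$. For $\frac12\le s\le1$, the vertices of $sT$ lie on the graph of $f$. The triangle $T$ contains $(0,\frac12)$ and $(0,-\frac45)$, and hence $\pm e/2$. Therefore

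$$sT\pm\varepsilon e\subset(s+2\varepsilon)T\qquad\text{for }s\ge0.\tag{6.2}$$

We may assume $\varepsilon\le\frac14$, since otherwise the bound is negative. Suppose that the current region $K$ contains $sT$, with $\frac12+2\varepsilon\le s\le1$.

The vertices of $sT$ belong to $B\cap K$. So a subproblem round preserves $sT$.

The triangle $T'=(s-2\varepsilon)T-\varepsilon e$ lies in $sT$ by (6.2). Its vertices belong to $A_{-\varepsilon}=\{(x,t):t\le f(x)-\varepsilon\}$. So $K$ meets $A_{-\varepsilon}$, and a master round preserves $T'$. By (6.2) again, $T'\supset(s-4\varepsilon)T$.

Start with $s=1$. If there are $m$ master rounds and $1-4m\varepsilon\ge\frac12+2\varepsilon$, the final region still meets $A_{-\varepsilon}$. A certificate must therefore have $m>\frac1{8\varepsilon}-\frac12$. ∎

A finite run that proved the lower bound $0$ would be a certificate of level $-\varepsilon$ for every $\varepsilon>0$. Hence no choice of cuts makes the method finite and exact on this problem, even if an optimal solution is known from the start.

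## 7. NESTED BENDERS DECOMPOSITION

Consider a three-stage problem

$$\min_{x,y}\ \varphi(x)+\psi(x,y)+\theta(y).\tag{7.1}$$

The cuts now define a region $K$ in the variables $(x,t)$ and a region $K'$ in the variables $(y,t')$. The first stage may add to $K$ any inequality valid for $A_z\cap K$. The third may add to $K'$ any inequality valid for $\{t'\ge\theta(y)\}\cap K'$. The second may add to either region any inequality, in that region's variables, that is valid for

$$\{(x,t,y,t'):\ t\ge\psi(x,y)+t',\ (x,t)\in K,\ (y,t')\in K'\}.\tag{7.2}$$

**Proposition 6.** *Let $x,y\in\{0,1,2\}$ and*

$$\varphi(x)=x\bmod2,\qquad\psi(x,y)=(x+y+1)\bmod2,\qquad\theta(y)=y\bmod2.$$

*The optimum is 1, but for no $z\ge0$ does a sequence of such cuts make $A_z\cap K$ empty.*

*Proof.* The total cost is odd and nonnegative, and it equals 1 at the origin.

We show by induction that both regions contain the segment $I=[0,2]\times\{0\}$. The endpoints of $I$ belong to $A_z$ and to the epigraph of $\theta$, so cuts of the first and third stages preserve $I$.

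While both regions contain $I$, the set (7.2) contains the points with $t=t'=0$ and

$$(x,y)\in\{(0,1),(2,1),(1,0),(1,2)\}.$$

Cuts of the second stage therefore preserve both endpoints of $I$ in each region. Hence $(0,0)\in A_z\cap K$ throughout. ∎

The example is minimal in two respects. Two stages with integer coupling variables are solved by Proposition 1, and lagrangean cuts are tight for binary states [19].

## 8. CONCLUSIONS

With an objective cutoff, perturbation cuts can certify every level below the optimum of a bounded two-stage problem. The table gives the worst case order of their cost, with $n$ fixed in the first two rows and the problem fixed in the third.

| Coupling variables | Cuts | Rounds |
|---|---|---|
| Integer, in any polytope | $\lvert S\rvert$ | $\max_k\nu_k(S)^{2/(k+1)}$ |
| Integer, $N$ values each | $N^n$ | $N^{2n/(n+1)}$ |
| Continuous or mixed, accuracy $\varepsilon$ | $1/\varepsilon$ | $1/\varepsilon$ |

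These orders are attained by optimality cuts together with cuts on the coupling variables alone. General linear inequalities in $(x,t)$ do not improve them, and with three stages such inequalities may fail to close the gap at all. A better worst case requires a further tool, such as branching, nonlinear cuts or additional coupling variables.
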